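\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\qed}{\hfill\rule{1ex}{1ex}\medskip}

\title{The Optimal Error of Private Spatial Decompositions\\
with Arbitrary Node Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private spatial decomposition describes a set of locations by a tree of
nested regions, each of which publishes a few noisy statistics. Many
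splitting rules, noise distributions and post-processing methods have been
proposed for such trees. We determine, up to polylogarithmic factors, how
accurately any of them can answer range queries in the worst case.

We allow regions of any shape, chosen adaptively. A region may publish any
statistic of its own records, using fresh randomness, provided that each
root-to-leaf path publishes at most $b$ bits. For $n\geq 1/\eps$ records in
the grid $[M]^d$, with $d$ fixed, $\eps\leq 1$ and $b$ at least
polylogarithmic, the optimal mean squared error of a box query is
\[
\frac{1}{\eps^2}\,\max_{1\leq j\leq d}\;
\min\Big\{\frac{M}{b^{1/j}},\ \Big(\frac{\eps n}{b}\Big)^{1/d}\Big\}^{d-j}
\]
up to powers of $\log(Mn)$. The lower bound holds for every post-processing
method, and also for approximate privacy with $\delta$ up to order
$\eps/\log M$. The upper bound satisfies pure privacy. It uses a new hybrid
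tree, in which each split halves both the space and the data. In the plane,
with short messages, it follows that the geometric-budget quadtree of
Cormode et al.\ is nearly optimal for dense data. For sparse data, every
quadtree has error nearly $n/\eps$, while the hybrid tree attains the
optimum of about $\sqrt{\eps n}/\eps^2$.
\end{abstract}

\section{Introduction}

Location data is valuable to planners and researchers, and sensitive for
the people it describes. Differential privacy gives a data owner a
principled way to publish it. The owner must still choose the form of the
publication, and trees are among the most popular choices: they are
compact, easy to query, and familiar from spatial indexing.

Suppose that we hold the home addresses of $n$ people, recorded on an
$M\times M$ grid, and that users will ask how many people live in various
rectangles. Cormode, Procopiuc, Srivastava, Shen and Yu~\cite{psd}
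introduced \emph{private spatial decompositions} (PSDs) for this task. Space
is divided recursively, and each region reports a noisy count. For a
quadtree that reaches the resolution of the grid, their geometric budget
gives variance $O(M/\eps^2)$. When the grid is much finer than the data,
they offer kd-trees with private medians, and hybrids of the two. A kd-tree
with $\ell$ balanced leaves has noise variance $O(\sqrt{\ell}/\eps^2)$, but
the leaves on the boundary of a query may contribute a bias of order
$n/\sqrt{\ell}$. A private median needs at least about $1/\eps$ records, so
this analysis does not give a squared error below about $n/\eps$.

There are many ways in which one might hope to do better. Regions could
have unusual shapes. Nodes could report moments, quantiles or sketches, and
could be revisited in the light of what other nodes have said. Least squares
could be replaced by nonlinear inference, and the privacy analysis could
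avoid summing budgets along a path. General lower bounds for differential
privacy do not tell us whether these ideas help, since mechanisms that are
not confined to a tree achieve polylogarithmic error~\cite{xwg,css}.

In this paper we treat all of these options together. We keep only the
defining features of a PSD: its regions are nested or disjoint, each region
reports on its own records, and the reports are of limited length. We call
the number of bits published along a root-to-leaf path the \emph{load}, and
we find the optimal error for every load above a polylogarithmic threshold
(Theorem~\ref{thm:main}). In the plane it is
\[
\frac{1}{\eps^2}\max\Big\{1,\ \min\Big\{\frac{M}{b},\
\sqrt{\frac{\eps n}{b}}\Big\}\Big\}
\]
for load $b$, up to polylogarithmic factors. Two techniques lead to this
result:

\begin{itemize}
\item A hybrid tree does not have to choose between midpoints and medians.
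With two cuts instead of one, a node can halve its extent and its data at
the same time. We combine such splits with unbiased summaries, which remove
the need to assume that leaves are uniform.

\item For the lower bound, we follow the uncertainty about a query from the
leaves up to the root. Short messages leave the two halves of a region
almost independent as far as most queries are concerned. The entropy power
inequality then shows that their uncertainties add. The inequality is sharp,
so it can be applied at every level without losing a constant factor each
time.
\end{itemize}

Our results are asymptotic and concern the worst case. We have not optimized
the logarithmic factors, and we report no experiments.

\para{Outline.}
Section~\ref{sec:related} reviews earlier work, and
Section~\ref{sec:prelim} defines the model and states the main theorem.
Section~\ref{sec:upper} builds the hybrid tree. Section~\ref{sec:entropy}
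shows how uncertainty accumulates in any PSD, and Section~\ref{sec:hard}
supplies the inputs that turn this into a matching lower bound.
Section~\ref{sec:compare} draws consequences for the standard
decompositions.

\section{Related Work}\label{sec:related}

Hay et al.~\cite{hay} combined trees of noisy counts with least squares.
Cormode et al.~\cite{psd} developed the spatial version, with non-uniform
budgets and data-dependent splits. Qardaji, Yang and Li~\cite{qyl} argued
that hierarchies of counts gain little over flat grids in two dimensions.
PrivTree~\cite{privtree} decides where to stop splitting without dividing
the budget by the height. These papers analyze particular designs. Optimality
results for trees~\cite{ghazi,lps} concern the counts of the nodes
themselves, rather than ranges that cut across the nodes.

Without the restriction to a decomposition, wavelets and range trees answer
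box queries with polylogarithmic error~\cite{xwg,css}, and private
partitions reduce the dependence on $M$ further~\cite{dnrr}. Lower bounds for
unrestricted mechanisms are therefore polylogarithmic. They include the
discrepancy bounds of~\cite{mn} and the recent tight bounds in one
dimension~\cite{bdl,hl}.

Polynomial lower bounds are known for non-private indexes that store each
point a bounded number of times~\cite{ks,index,tao}. They count the accesses
needed to answer a query. In our setting the user reads the entire
publication and has unlimited time. Closer in spirit are the square-root
lower bound for sums in the local model~\cite{bno}, and direct-sum bounds
for distributed estimation~\cite{gmn}. We borrow from the latter the idea of
dividing the length of a message among many coordinates. In both settings
the parties hold disjoint inputs, whereas a node of a PSD sees everything
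that its descendants see. We are not aware of an earlier lower bound for
PSDs with arbitrary node statistics.

Our construction uses several known components: the exponential
mechanism~\cite{mt}, noisy dyadic counts~\cite{css}, and
CountSketch~\cite{ccf}, whose private version is studied in~\cite{pt}. That
two cuts can bisect two measures on a line is the simplest case of necklace
splitting~\cite{gw}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

Fix $d\geq 2$; all constants may depend on $d$. Let $M=2^L$ with $L\geq 1$,
and $[M]=\{1,\dots,M\}$. A dataset $x$ assigns a number of records $x_p$ to
each point $p\in[M]^d$. We write $x(C)=\sum_{p\in C}x_p$. Two datasets are
neighbors if one is obtained from the other by adding a record.

\begin{definition}
An algorithm $\mathcal{A}$ is $(\eps,\delta)$-differentially private if
$\Pr[\mathcal{A}(x)\in S]\leq e^{\eps}\Pr[\mathcal{A}(x')\in S]+\delta$ for
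all neighbors $x,x'$ and all sets $S$. When $\delta=0$, it is
$\eps$-differentially private.
\end{definition}

Throughout, $0<\eps\leq 1$ and $m=\lceil 1/\eps\rceil$, so that
$m\eps\leq 2$. We use two standard mechanisms (see~\cite{dr}). \emph{Noise of
scale $\sigma$} takes the integer value $t$ with probability proportional to
$e^{-|t|/\sigma}$. Adding it independently to integer statistics of total
sensitivity $s$ is $(s/\sigma)$-differentially private. The
\emph{exponential mechanism} selects one of $A$ options, each with a cost of
sensitivity one. It is $\eps$-differentially private, and with probability
at least $1-\beta$ its cost is within $(2/\eps)\ln(A/\beta)$ of the minimum.

\subsection{Spatial Decompositions with Arbitrary Statistics}

\begin{definition}\label{def:psd}
A \emph{PSD of load $b$} draws a finite public random string, independently
of the data, and then publishes a sequence of binary messages. The string
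and the earlier messages determine whether to stop. If it continues, they
also determine a nonempty \emph{cell} $C\subseteq[M]^d$, the (positive)
length of the next message, and the rule for computing it. The rule may use
the records in $C$ and fresh private randomness. In every run:

(i) any two cells are nested or disjoint;

(ii) for each grid point, the messages whose cells contain it have at most
$b$ bits in total.

\noindent The \emph{transcript} $T$ consists of the string and all messages.
Privacy is required of $T$ as a whole, and queries are answered by any
function of $T$.
\end{definition}

When the height is polylogarithmic and numbers are rounded to
polylogarithmically many bits, the quadtrees, kd-trees and hybrid trees
of~\cite{psd} have polylogarithmic load. So do their Hilbert R-trees, whose
cells are intervals of the curve, and so does PrivTree. A private median is
simply one more message. Some limit on the load is necessary, since otherwise
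the root could run an arbitrary algorithm.

\para{Error measure.}
Let $n\geq m$ be a public upper bound on the number of records. For an
axis-parallel box $Q$, let $\tilde Q$ be the answer computed from $T$. We
define $\Err$ as the maximum of $\E(\tilde Q-x(Q))^2$ over all boxes and all
datasets with at most $n$ records. For unbiased answers this is the variance
used in~\cite{psd}. Put
\[
V(b)=\max_{1\leq j\leq d}\;
\min\big\{M/b^{1/j},\ (\eps n/b)^{1/d}\big\}^{d-j}.
\]
The term $j=d$ equals $1$. The $j$th term will account for the faces of
codimension $j$ of a query.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$, depending only on $d$, such that the following
hold for $0<\eps\leq1$ and $n\geq m$.

(i) If $b\geq C\log^C(Mn)$, some $\eps$-differentially private PSD of load
$b$ has $\Err\leq C\log^C(Mn)\,V(b)/\eps^2$.

(ii) If $b\geq 1$ and $\delta\leq c\eps/\log M$, every
$(\eps,\delta)$-differentially private PSD of load $b$ has
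$\Err\geq c\,V(b)/(\eps^2\log^C M)$.
\end{theorem}

\section{Building an Optimal Hybrid Tree}\label{sec:upper}

In this section $\tO$ hides powers of $\log(Mn)$. Fix an integer
$1\leq w\leq M^d$. We build a PSD with load $\tO(w)$ and error
$\tO(V(w)/\eps^2)$. It publishes splits, tables and sketches, and each of
these receives a third of the privacy budget.

\subsection{Splitting Space and Data Together}

To deal with ties, we work with ranks. For each axis $i$, sort all grid
points by their $i$th coordinate, breaking ties lexicographically, and let
$\rho_i(p)\in[M^d]$ be the position of $p$. Each coordinate value occupies
$M^{d-1}$ consecutive ranks. A node $v$ is described by sets
$S_1,\dots,S_d\subseteq[M^d]$, and its cell is
\[
C_v=\{p:\rho_i(p)\in S_i\text{ for all }i\}.
\]
At the root, every $S_i$ is $[M^d]$. Records at the same point cannot be
separated, so we balance the clipped counts $y_p=\min\{x_p,m\}$.

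To split $v$ along axis $i$, list $S_i$ in increasing order. For
$0\leq t\leq|S_i|/2$, let the \emph{window} $A_t$ consist of the elements in
positions $t+1,\dots,t+|S_i|/2$, and let
\[
f(t)=y(\{p\in C_v:\rho_i(p)\in A_t\})-y(C_v)/2 .
\]
Choose $t$ by the exponential mechanism, with cost $|f(t)|$ and budget
$\eps/(3dL)$. One child replaces $S_i$ by $A_t$, and the other replaces it by
$S_i\setminus A_t$. (A node whose cell contains no grid points takes $t=0$,
publishes nothing, and contributes zero to all queries.)

A \emph{round} splits along axes $1,\dots,d$ in turn, so it turns one node
into $2^d$. We perform $k$ rounds, where $k$ is the least nonnegative integer
such that $2^{dk}\geq\eps n/w$ or $k=L$. A \emph{round-$r$ node} is a node
obtained after exactly $r$ rounds. A \emph{run} of $S_i$ is a maximal
interval of integers contained in it.

\begin{lemma}\label{lem:split}
(i) At a round-$r$ node, each $S_i$ has at most $L+1$ runs, and contains
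ranks of at most $(2L+3)M/2^r$ coordinate values.

(ii) With probability at least $1-n^{-2}$, every leaf has
$y(C_v)\leq n/2^{dk}+\tO(m)$.
\end{lemma}

\pf (i) A split along axis $i$ halves $|S_i|$ and adds at most one run. A run
of length $t$ meets at most $t/M^{d-1}+2$ coordinate values. The total is
therefore at most $M/2^r+2(L+1)$, and $M/2^r\geq1$.

(ii) The first and last windows are complementary, so $f(0)=-f(|S_i|/2)$.
Moving the window by one position removes at most one point and adds at most
one, so $|f(t+1)-f(t)|\leq m$. Hence some window has cost at most $m$. There
are fewer than $M^d$ splits, each with at most $M^d$ options. With
probability at least $1-n^{-2}$, every chosen cost is then at most
$\Delta=m+(6dL/\eps)\ln(M^{2d}n^2)$. In that case a child of $v$ has clipped
count at most $y(C_v)/2+\Delta$, and a leaf has clipped count at most
$n/2^{dk}+2\Delta$. \qed

\subsection{Node Statistics}

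A \emph{dyadic box} is a product of dyadic intervals. In an array whose sides
are powers of two no larger than $M$, each entry lies in at most
$H=(L+1)^d$ dyadic boxes. Each \emph{orthant}, that is, each product of
prefixes, is a disjoint union of at most $H$ of them.

\para{Tables.}
Let $v$ be a round-$r$ node, $0\leq r\leq k$, and let $J\subseteq[d]$. The
\emph{$J$-table} of $v$ is a $d$-dimensional array that counts the records of
$C_v$. Along an axis $i\in J$ it is indexed by the coordinate values that
occur in $S_i$. Along an axis $i\notin J$ it is indexed by the runs of $S_i$.
Indices are in increasing order, and sides are padded to powers of two. We
publish the $J$-table whenever
\begin{equation}\label{eq:publish}
(M/2^r)^{|J|}\leq w ,
\end{equation}
by releasing the sum over each of its dyadic boxes, with noise of scale
$3\cdot2^d(L+1)H/\eps$. By Lemma~\ref{lem:split}(i), this takes $\tO(w)$
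numbers. A record affects at most $2^d(L+1)H$ numbers over all tables, so the
budget used is $\eps/3$. Any orthant of a published table has an unbiased
estimate with variance $\tO(m^2)$.

\para{Sketches.}
If $k=L$, the leaves publish all of their tables. If $k<L$, each leaf $v$
also publishes a noisy CountSketch. Its items are the dyadic boxes $I$ of
$[M]^d$, with weights $z_I=x(I\cap C_v)$. The sketch has an odd number
$R=\Theta(\log(Mn))$ of rows, each with $w'$ counters. In each row the public
string gives every item a uniform counter and a uniform sign, independently
for all items, rows and leaves. A counter holds the signed sum of its
weights, plus noise of scale $\sigma=3RH/\eps$. This uses budget $\eps/3$.
A row estimates $z_I$ by the sign of $I$ times its counter, and we take the
median over the rows.

\begin{lemma}\label{lem:sketch}
There is a choice of $w'=\tO(w)$ such that, given any splits satisfying
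Lemma~\ref{lem:split}(ii), the estimate of each $z_I$ is unbiased and has
variance $\tO(m^2)$.
\end{lemma}

\pf The error of a row is the sign of $I$ times a quantity independent of
that sign. The row errors are thus independent and symmetric about zero, so
their median is symmetric too.

Since $k<L$, we have $n/2^{dk}\leq wm$. Therefore
$\sum_I\min\{z_I,m\}\leq H\,y(C_v)=\tO(wm)$. Choose $w'$ so that this bound
is at most $w'm/8$. By Markov's inequality, with probability at least $7/8$
the other items $I'$ in the counter of $I$ satisfy
$\sum\min\{z_{I'},m\}<m$, and hence $\sum z_{I'}<m$. With probability at
least $7/8$, the noise is at most $3\sigma$ in absolute value. So each row
has error at most $m+3\sigma$ with probability at least $3/4$. By Hoeffding's
inequality, the median has a larger error with probability at most
$e^{-R/8}$. The fourth moment of its error is at most the sum of those of the
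rows, which is $O(R(Hn+\sigma)^4)$. By the Cauchy--Schwarz inequality, the
exceptional event adds $O(1)$ to the variance once the constant in $R$ is
large enough. \qed

\subsection{Query Processing}

A box count is a signed sum of at most $2^d$ orthant counts, so consider an
orthant $Q=\{p:p_i\leq q_i\text{ for all }i\}$. Say that a node is \emph{cut
on axis $i$} if $S_i$ contains both $q_iM^{d-1}$ and $q_iM^{d-1}+1$. If it is
not, every run of $S_i$ lies on one side of the threshold. Thus, if $J$ is
the set of axes on which $v$ is cut, $x(Q\cap C_v)$ is the sum over an
orthant of the $J$-table of $v$.

We start at the root, and treat a round-$r$ node as follows. If its $J$-table
is published, we estimate $x(Q\cap C_v)$ from the table. Otherwise, if $r=k$,
we add up at most $H$ estimates from the sketch. Otherwise we \emph{expand}
the node, and process its $2^d$ descendants in round $r+1$.

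\begin{lemma}\label{lem:count}
At most $2^dL\,V(w)$ nodes are expanded.
\end{lemma}

\pf A child can be cut on axis $i$ only if its parent is. In a split along
axis $i$, at most one child is cut on that axis. Hence, for a set $J$ of $j$
axes, at most $2^{r(d-j)}$ round-$r$ nodes are cut on all of $J$. Suppose
that a node cut on exactly $J$ is expanded. Then \eqref{eq:publish} fails, so
$j\geq1$ and $2^r<M/w^{1/j}$. Also $r<k$, so $2^r<(\eps n/w)^{1/d}$. It
follows that $2^{r(d-j)}\leq V(w)$. Now sum over $J$ and $r$. \qed

\noindent\textit{Proof of Theorem~\ref{thm:main}(i).}
For a fixed transcript, adding a record changes the probabilities only of the
messages on its path. Their budgets sum to at most $\eps$, which gives
privacy.

Condition on splits that satisfy Lemma~\ref{lem:split}(ii). By
Lemma~\ref{lem:count}, an orthant is answered by $O(LV(w))$ nodes. Their
estimates are independent and unbiased, and each has variance $\tO(m^2)$. So
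every box has mean squared error $\tO(m^2V(w))$.

To make the messages finite, truncate each published number at
$\pm(Mn)^{C'}$. For a large constant $C'$, this changes nothing except with
probability $n^{-2}$. Truncate the final answer to $[0,n]$. The two
exceptional events then add at most $2$ to $\Err$. The load is $\tO(w)$.
Finally, take the largest $w\leq M^d$ for which our bound on the load is at
most $b$. Either $w=M^d$ and $V(w)=1$, or $b=\tO(w)$ and $V(w)=\tO(V(b))$.
\qed

\section{Accumulating Uncertainty}\label{sec:entropy}

We now consider an arbitrary $(\eps,\delta)$-differentially private PSD of
load $b$. Let $\lambda=C_1\log(2bM)$, where $C_1$ is a large constant. In
particular, $\lambda\geq\log_2(2bM^d+1)$. Entropies are measured in nats.

\para{Example.}
Suppose that the data lies on $g$ rows, and that each of $t$ disjoint cells
contains one point from every row. Privacy leaves a variance of about $m^2$
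at each point, so adding up the points of a row gives variance about $tm^2$.
A larger cell could repair this by publishing the row total. However, it
meets $g$ rows, and if $g$ is much larger than $b$ it can help only a few of
them. The difficulty is to show that cells at different levels cannot do
better by cooperating. \qed

The following definition captures what we need from the example.

\begin{definition}\label{def:spread}
Let $P$ be a set of $N$ grid points, and let $g\leq\ell\leq N$, where $\ell$
and $N$ are powers of two. Fix at most $2^d$ \emph{query families}, each
consisting of disjoint boxes that cover $P$. We say that $P$ is
\emph{$(\ell,g)$-spread} if, for every transcript, $P$ can be ordered so
that:

(i) the points of $P$ in any cell are consecutive;

(ii) when the order is cut into $N/\ell$ consecutive \emph{atoms} of $\ell$
points, each atom meets at least $g$ boxes of some one family.
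\end{definition}

For the rest of this section, fix such a set $P$, and one such order for each
transcript. Let $X_p$, $p\in P$, be independent uniform bits. The dataset has
$mX_p$ records at each $p\in P$ and none elsewhere.

Build a complete binary tree over the atoms, and call its nodes
\emph{blocks}. We identify a block by its position in the order, so the
points it contains depend on $T$. Fix an order on the boxes of each family.
For a block $v$ and a box $B$, let $\F_{v,B}$ consist of the bits outside $v$
and the bits in the boxes that precede $B$ in its family.

\subsection{Near-Independence of Sibling Blocks}

By Definition~\ref{def:psd}, the probability of a transcript factors as
\[
\Pr[T\mid x]=\psi_0^T\prod_{i\geq1}\psi_i^T(x).
\]
Here $\psi_0^T$ is the probability of the public string. The factor
$\psi_i^T(x)\in[0,1]$ is the probability of the $i$th message given the
earlier part of $T$, and depends only on the records in its cell. We first
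bound the effect of dropping a few factors.

\begin{lemma}\label{lem:guess}
For each transcript $T$, let $\K(T)$ be a set of its messages with at most
$s$ bits in total. For every $x$,
\[
\sum_T\psi_0^T\prod_{i\geq 1,\ i\notin\K(T)}\psi_i^T(x)\leq e^{\lambda s}.
\]
\end{lemma}

\pf The messages of a transcript have at most $bM^d$ bits. Let the
\emph{pattern} of $T$ list the positions and values of the bits in $\K(T)$.
There are at most $(2bM^d+1)^s\leq e^{\lambda s}$ patterns. Fix one, and
modify the PSD so that a message is copied from the pattern whenever all its
positions are listed there. (The modified PSD halts if it reaches a history
on which it is undefined.) If $T$ has this pattern, its term in the sum is
the probability that the modified PSD outputs $T$. So the terms with a given
pattern sum to at most one. \qed

For a block $v$ with children $v_1,v_2$, define
\[
\kappa_{v,B}=I(X_{v_1\cap B};X_{v_2\cap B}\mid\F_{v,B}),
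\]
where the mutual information is computed under the posterior distribution
given $T$. Thus $\kappa_{v,B}$ is a function of $T$.

\begin{lemma}\label{lem:indep}
For every query family and every block $v$ that is not an atom,
$\E\sum_B\kappa_{v,B}\leq4b\lambda$.
\end{lemma}

\pf Let $\K(T)$ consist of the messages whose cell $C$ meets $v$, but for
which $C\cap P$ is contained in neither $v_1$ nor $v_2$. Since $C\cap P$ is
consecutive, it contains the first or last point of $v_1$ or of $v_2$. Hence
$\K(T)$ has at most $4b$ bits.

Fix $T$, and write $X_o$ for the bits outside $v$. Let $\Psi(X)\leq1$ be the
product of the factors in $\K(T)$. Let $\alpha(X_v)$ be the product of the
other factors whose cells meet $v$, and let $\omega(X_o)$ be the product of
all remaining factors, including $\psi_0^T$. The distribution $\nu$
proportional to $\alpha$ makes $X_{v_1}$ and $X_{v_2}$ independent. The
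posterior of $X_v$ given $T$ and $X_o$ is
\[
\pi=\nu\Psi/Z,\qquad\text{where}\quad
Z=\sum_{X_v}\alpha\Psi\Big/\sum_{X_v}\alpha .
\]
Consequently $\KL(\pi\|\nu)\leq\ln(1/Z)$. Summing over the pairs $(T,X_o)$ of
positive probability, and applying Lemma~\ref{lem:guess},
\[
\E[1/Z]=\sum_{T,X_o}2^{-N}\omega\,\frac{1}{Z}\sum_{X_v}\alpha\Psi
\leq2^{-N}\sum_X\sum_T\omega\,\alpha\leq e^{4b\lambda}.
\]
By Jensen's inequality, $\E\,\KL(\pi\|\nu)\leq4b\lambda$.

Now expand $\KL(\pi\|\nu)$ by the chain rule, one box at a time. The term for
$B$ compares the laws of $X_{v\cap B}$ under $\pi$ and $\nu$, given the
earlier boxes. Under $\nu$ this conditional law is still a product across
$v_1$ and $v_2$. The divergence of a joint law from any product law is at
least its mutual information. After averaging over $X_o$, the term for $B$ is
therefore at least $\kappa_{v,B}$. \qed

\subsection{Measuring Uncertainty}

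Variance adds over independent summands, but it can be carried by rare
events, which makes it sensitive to weak dependence. We use a more robust
quantity. For a random variable $S$ with finitely many values, and an
independent standard Gaussian $G$, let
\[
\phi_a(S)=a\,I(S;\,S+\sqrt{a}\,G)\quad(a>0),\qquad\phi_0(S)=0 .
\]
We use the entropy power inequality in Lieb's form~\cite{lieb,dct}: if
$Y_1,Y_2$ are independent real random variables with finite variances and
finite differential entropies, and $0\leq\theta\leq1$, then
\[
h(\sqrt{\theta}\,Y_1+\sqrt{1-\theta}\,Y_2)\geq
\theta\,h(Y_1)+(1-\theta)\,h(Y_2).
\]

\begin{lemma}\label{lem:phi}
(i) $\phi_a(S)$ is nonnegative, concave in the law of $S$, and unchanged by
adding a constant to $S$.

(ii) $\phi_a(S)\leq\Var(S)/2$.

(iii) If $S_1,S_2$ are independent, then
$\phi_{a_1+a_2}(S_1+S_2)\geq\phi_{a_1}(S_1)+\phi_{a_2}(S_2)$.

(iv) If $S,S'$ take values in $\{0,\dots,N\}$ and have total variation
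distance $\tau$, then
$\phi_a(S)\geq\phi_a(S')-a(2\lambda\tau+e^{-\lambda})$.
\end{lemma}

\pf Part (i) lists standard properties of the mutual information of an
additive channel. Part (ii) follows from the capacity bound
$I(S;S+\sqrt aG)\leq\frac12\ln(1+\Var(S)/a)$.

If $a_1$ or $a_2$ is zero, (iii) follows from (i). Otherwise, note that
$\phi_a(S)=a\,(h(S/\sqrt a+G)-h(G))$. Apply the entropy power inequality to
$Y_i=S_i/\sqrt{a_i}+G_i$, with independent Gaussians $G_i$ and
$\theta=a_1/(a_1+a_2)$.

For (iv), write the laws of $S$ and $S'$ as $(1-\tau)\mu_0+\tau\mu_1$ and
$(1-\tau)\mu_0+\tau\mu_2$. By (i), $\phi_a(S)\geq(1-\tau)\phi_a(\mu_0)$. The
choice of mixture component has entropy at most $\tau\ln(e/\tau)$.
Conditioning on it gives
\[
\phi_a(S')\leq(1-\tau)\phi_a(\mu_0)+a\tau\ln(N+1)+a\tau\ln(e/\tau).
\]
Finally, $\ln(N+1)\leq\lambda$, and $\ln t\leq t-1$ at $t=e^{-\lambda}/\tau$
gives $\tau\ln(e/\tau)\leq\lambda\tau+e^{-\lambda}$. \qed

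Privacy enters only through the next lemma. Call $p\in P$ \emph{exposed} if
the posterior odds of $X_p$, given $T$ and all other bits, lie outside
$[e^{-3},e^3]$.

\begin{lemma}\label{lem:exposed}
Each point is exposed with probability at most $60\delta/\eps$.
\end{lemma}

\pf Fix the other bits, and let $\mu_0,\mu_1$ be the laws of $T$ when
$X_p=0,1$. By group privacy for $m$ records,
$\mu_1(A)\leq e^2\mu_0(A)+\delta'$ for all sets $A$, where
$\delta'=me^2\delta\leq15\delta/\eps$. For
$A=\{T:\mu_1(T)>e^3\mu_0(T)\}$ this gives $\mu_1(A)\leq\mu_1(A)/e+\delta'$.
Hence $\mu_0(A)\leq\mu_1(A)\leq2\delta'$. The opposite case is symmetric.
\qed

\subsection{From the Atoms to the Root}

\begin{lemma}\label{lem:main}
There are constants $C_2,c_2>0$ with the following property. Suppose that $P$
is $(\ell,g)$-spread, $g\geq C_2b\lambda^5$, and
$\delta\leq\eps g/(120\ell)$. Then, summing over the boxes of all query
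families,
\[
\sum_B\E\,(\tilde B-x(B))^2\geq c_2\,m^2\,gN/\ell ,
\]
where the expectation includes the random choice of the dataset.
\end{lemma}

\pf Given $T$, choose for each atom a family as in
Definition~\ref{def:spread}(ii). \emph{Mark} $g$ points of the atom, in
distinct boxes, for that family. There are $W=gN/\ell$ marked points in all.
Let $a_{v,B}$ be the number of points in $v\cap B$ that are marked for the
family of $B$. An atom contributes at most one of them, so
\begin{equation}\label{eq:thin}
a_{v,B}\leq|v|/\ell .
\end{equation}
Let $S_{v,B}=\sum_{p\in v\cap B}X_p$. Apply $\phi_{a_{v,B}}$ to the
conditional law of $S_{v,B}$ given $T$ and $\F_{v,B}$, and let $\Phi_{v,B}$
be the expectation of the result given $T$.

\smallskip\noindent\emph{Atoms.}
Let $c_0>0$ be the minimum of $\phi_1$ over bits whose odds lie in
$[e^{-3},e^3]$. Suppose that $v$ is an atom and $p\in v\cap B$ is marked for
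the family of $B$. By Lemma~\ref{lem:phi}(i), conditioning on all bits except
$X_p$ can only decrease the expectation of $\phi_1$. Hence
$\Phi_{v,B}\geq c_0\Pr[p\text{ is not exposed}\mid T]$. By
Lemma~\ref{lem:exposed}, the expected number of exposed points in all of $P$
is at most $60\delta N/\eps\leq W/2$. Therefore
\begin{equation}\label{eq:base}
\E\sum_{\text{atoms }v}\ \sum_B\Phi_{v,B}\geq c_0W/2 .
\end{equation}

\noindent\emph{Merging two blocks.}
Let $v$ have children $v_1,v_2$, and condition on $T$ and $\F_{v,B}$. Compare
the law of $S_{v,B}=S_{v_1,B}+S_{v_2,B}$ with the law it would have if the
two summands kept their marginals but were independent. By the inequalities
of Pinsker and Jensen, the total variation distance is at most
$\sqrt{\kappa_{v,B}/2}$ on average over $\F_{v,B}$. Apply
Lemma~\ref{lem:phi}(iv) and then (iii). Since $\F_{v_i,B}$ contains
$\F_{v,B}$, concavity bounds the average of the resulting term for $v_i$
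from below by $\Phi_{v_i,B}$. We obtain
\begin{equation}\label{eq:merge}
\Phi_{v,B}\geq\Phi_{v_1,B}+\Phi_{v_2,B}
-a_{v,B}\big(\lambda\sqrt{2\kappa_{v,B}}+e^{-\lambda}\big).
\end{equation}
Consider one family, and the blocks $v$ of one level. We have
$\sum_{v,B}a_{v,B}\leq W$. By \eqref{eq:thin} and Lemma~\ref{lem:indep},
\[
\E\sum_{v,B}a_{v,B}\,\kappa_{v,B}\leq4b\lambda N/\ell=4b\lambda W/g .
\]
The Cauchy--Schwarz inequality now gives
$\E\sum_{v,B}a_{v,B}\sqrt{\kappa_{v,B}}\leq2W\sqrt{b\lambda/g}$. There are at
most $\lambda$ levels and $2^d$ families. So the terms subtracted in
\eqref{eq:merge} have total expectation at most
\[
2^dW\big(3\sqrt{b\lambda^5/g}+\lambda e^{-\lambda}\big)\leq c_0W/4 ,
\]
provided that $C_1$ and $C_2$ are large enough.

\smallskip\noindent\emph{The root.}
Combining this with \eqref{eq:base} gives $\E\sum_B\Phi_{P,B}\geq c_0W/4$. By
Lemma~\ref{lem:phi}(i) and (ii),
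$\Phi_{P,B}\leq\frac12\Var(S_{P,B}\mid T)$. Since $x(B)=mS_{P,B}$, any answer
computed from $T$ has mean squared error at least
$m^2\,\E\Var(S_{P,B}\mid T)$. The lemma follows with $c_2=c_0/2$. \qed

\section{Choosing Hard Inputs}\label{sec:hard}

A data-dependent PSD can arrange the points in any order. We therefore need a
set $P$ in which \emph{every} group of $\ell$ points meets many queries. For
$J\subseteq[d]$, let $U_J$ denote the projection of a set $U$ onto the axes
in $J$. The Loomis--Whitney inequality~\cite{lw,cgfs} states that
\[
|U|^{\binom{d-1}{j-1}}\leq\prod_{|J|=j}|U_J| .
\]
In particular, if all $j$-dimensional projections of $U$ have at most $g$
elements, then $|U|\leq g^{d/j}$. Thinning the grid at random reduces this
bound to nearly $g$.

\begin{lemma}\label{lem:set}
Let $1\leq j<d$, let $s,u$ be positive integers with $su\leq M$, and let
$g=u^j$ and $\ell\geq2^{d+1}g\lambda$. There is a set $P\subseteq[su]^d$ of
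$s^dg$ points, any $\ell$ of which have a $j$-dimensional projection with
more than $g$ elements.
\end{lemma}

\pf Choose $P$ uniformly among subsets of this size. Its density is $g/u^d$.
For each $J$ of size $j$, choose a set of at most $g$ values for the
coordinates in $J$. There are at most $(M^d+1)^{2^dg}\leq e^{\ell/2}$ ways to
make all these choices. For each of them, the points whose projections all
lie in the chosen sets form a set $U$ with $|U|\leq g^{d/j}=u^d$. Hence
\[
\Pr[\,|P\cap U|\geq\ell\,]\leq\binom{u^d}{\ell}\Big(\frac{g}{u^d}\Big)^{\ell}
\leq(eg/\ell)^{\ell}\leq e^{-\ell}.
\]
A union bound completes the proof. \qed

\noindent\textit{Proof of Theorem~\ref{thm:main}(ii).}
First, $\Err=\Omega(m^2)$. Indeed, place $0$ or $m$ records at a single
point, with equal probability. By the proof of Lemma~\ref{lem:exposed}, with
probability at least $1/2$ the point is not exposed, and its count then has
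posterior variance $\Omega(m^2)$. This handles every term of $V(b)$ that is
at most polylogarithmic in $M$. In particular, we may assume that
$b\leq M^d$, so that $\lambda=O(\log M)$.

Fix $j<d$. Let $u$ be the least power of two with $g=u^j\geq C_2b\lambda^5$,
and let $\ell$ be the least power of two with $\ell\geq2^{d+1}g\lambda$. Put
\[
s^*=\min\big\{M/u,\ (n/(mg))^{1/d}\big\}.
\]
The $j$th term of $V(b)$ is at most $(s^*)^{d-j}\lambda^{O(1)}$. If
$s^*<2\ell/g$, this term is polylogarithmic and we are done. Otherwise, let
$s$ be the largest power of two not exceeding $s^*$, and take $P$ from
Lemma~\ref{lem:set}. Its size $N=s^dg$ is a power of two, $N\geq\ell$, and
our random datasets have at most $mN\leq n$ records.

For each $J$ of size $j$, form a query family from the $(su)^j=s^jg$ boxes in
$[su]^d$ obtained by fixing the coordinates in $J$. The cells of a transcript
are nested or disjoint, so a depth-first traversal orders $P$ as in
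Definition~\ref{def:spread}(i). Lemma~\ref{lem:set} gives (ii). Thus $P$ is
$(\ell,g)$-spread. Since $\ell/g=O(\log M)$, the condition on $\delta$ in
Lemma~\ref{lem:main} holds when $c$ is small enough. Averaging over at most
$2^ds^jg$ boxes, we conclude that
\[
\Err\geq\frac{c_2m^2\,gN/\ell}{2^ds^jg}
=\Omega\Big(\frac{s^{d-j}}{\eps^2\lambda}\Big).
\]
This holds for each $j$, and the theorem follows. \qed

\section{Comparing Decompositions}\label{sec:compare}

Except in the corollary, we ignore powers of $\log(Mn)$ in this section.

\para{Dense data.}
For polylogarithmic load, the optimal error is
$\min\{M,(\eps n)^{1/d}\}^{d-1}/\eps^2$. In the plane with $\eps n\geq M^2$,
this is the bound $M/\eps^2$ of~\cite{psd}. No choice of medians, cell
shapes, budgets, short statistics or post-processing improves on it by more
than a polylogarithmic factor.

\para{Sparse data.}
When the grid is fine, the choice of tree does matter.

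\begin{corollary}\label{cor:quad}
Let $d=2$ and $\delta\leq\eps/120$. An $(\eps,\delta)$-differentially private
PSD of load $b$, all of whose cells are nodes of the standard quadtree, has
$\Err=\Omega\big(\min\{M,\eps n\}/(\eps^2\,b\log^5M)\big)$.
\end{corollary}

\pf Since $\Err=\Omega(m^2)$, we may assume that $b\leq M$. Let $g$ be the
least power of two with $g\geq C_2b\lambda^5$. For the same reason, we may
assume that $g\leq\min\{M,n/m\}$. Let $t$ be the largest power of two with
$gt\leq\min\{M,n/m\}$. Take $P=\{g,2g,\dots,tg\}\times[g]$, with its $g$ rows
as the only query family. Each column of $P$ lies in its own quadtree square
of side $g$, so it is consecutive in depth-first order. Hence $P$ is
$(g,g)$-spread. By Lemma~\ref{lem:main}, some row has error at least
$c_2m^2t$. \qed

Thus, for $M\geq\eps n$ and polylogarithmic load, a quadtree has error at
least about $n/\eps$, whatever its nodes publish. The tree of
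Section~\ref{sec:upper} has error about $\sqrt{\eps n}/\eps^2$. For constant
$\eps$, the root mean squared error falls from $n^{1/2}$ to $n^{1/4}$.

\para{Longer messages.}
In the plane with dense data, the error decreases in proportion to the load.
In higher dimensions the bottleneck moves as the load grows. For example, for
dense data in three dimensions, $\eps^2\Err$ is $(M/b)^2$ up to $b=M^{2/3}$,
where the faces of the query dominate. From there to $b=M^2$ it is
$M/\sqrt b$, and the edges dominate. In every dimension, a load of about
$\min\{M^{d-1},\eps n\}$ is necessary and sufficient to match the
polylogarithmic error of unrestricted mechanisms.

\section{Concluding Remarks}

We have determined, up to polylogarithmic factors, how the worst-case error
of a private spatial decomposition depends on the resolution, the number of
records, and the number of bits published along a path. A single hybrid tree
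is optimal throughout, and the lower bound allows any statistics that nodes
compute from their own cells with fresh randomness.

Several questions remain. The logarithmic factors in our two bounds are far
apart. Our sketches use fully random public hash functions, and it would be
useful to replace these by short seeds while keeping the estimates unbiased.
Corollary~\ref{cor:quad} covers the standard quadtree, and we do not know the
optimal error for sparse data over all data-independent decompositions.
Finally, splitting by a sliding window is simple to implement, and its value
on real data deserves an experimental study.

\begin{thebibliography}{99}\small

\bibitem{bdl} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree
mechanism is optimal for differentially private continual counting.
arXiv:2607.00876, 2026.

\bibitem{bno} A.~Beimel, K.~Nissim, and E.~Omri. Distributed private data
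analysis: Simultaneously solving how and what. In \emph{CRYPTO}, 2008.

\bibitem{css} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual
release of statistics. \emph{ACM TISSEC}, 2011.

\bibitem{ccf} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent
items in data streams. In \emph{ICALP}, 2002.

\bibitem{cgfs} F.~Chung, R.~Graham, P.~Frankl, and J.~Shearer. Some
intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory
Ser. A}, 1986.

\bibitem{psd} G.~Cormode, M.~Procopiuc, D.~Srivastava, E.~Shen, and T.~Yu.
Differentially private spatial decompositions. In \emph{ICDE}, 2012.
arXiv:1103.5170.

\bibitem{dct} A.~Dembo, T.~Cover, and J.~Thomas. Information theoretic
inequalities. \emph{IEEE Trans. Inf. Theory}, 1991.

\bibitem{dnrr} C.~Dwork, M.~Naor, O.~Reingold, and G.~Rothblum. Pure
differential privacy for rectangle queries via private partitions. In
\emph{ASIACRYPT}, 2015.

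\bibitem{dr} C.~Dwork and A.~Roth. \emph{The Algorithmic Foundations of
Differential Privacy}. Now Publishers, 2014.

\bibitem{gmn} A.~Garg, T.~Ma, and H.~Nguyen. On communication cost of
distributed statistical estimation and dimensionality. In \emph{NIPS}, 2014.

\bibitem{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, and K.~Wu. On
differentially private counting on trees. In \emph{ICALP}, 2023.

\bibitem{gw} C.~Goldberg and D.~West. Bisection of circle colorings.
\emph{SIAM J. Algebraic Discrete Methods}, 1985.

\bibitem{hl} C.~Harrison and E.~Leeman. Tight lower bounds for
differentially private continual counting. arXiv:2609.17650, 2026.

\bibitem{hay} M.~Hay, V.~Rastogi, G.~Miklau, and D.~Suciu. Boosting the
accuracy of differentially private histograms through consistency.
\emph{PVLDB}, 2010.

\bibitem{index} J.~Hellerstein, E.~Koutsoupias, D.~Miranker,
C.~Papadimitriou, and V.~Samoladas. On a model of indexability and its bounds
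for range queries. \emph{J. ACM}, 2002.

\bibitem{ks} K.~V.~R. Kanth and A.~Singh. Optimal dynamic range searching in
non-replicating index structures. In \emph{ICDT}, 1999.

\bibitem{lps} C.~J. Lebeda, R.~Pagh, and S.~Sejer. Improved consistent
release of hierarchical counts. arXiv:2612.28307, 2026.

\bibitem{lieb} E.~Lieb. Proof of an entropy conjecture of Wehrl.
\emph{Comm. Math. Phys.}, 1978.

\bibitem{lw} L.~Loomis and H.~Whitney. An inequality related to the
isoperimetric inequality. \emph{Bull. AMS}, 1949.

\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. In \emph{FOCS}, 2007.

\bibitem{mn} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace
counting via discrepancy. In \emph{STOC}, 2012.

\bibitem{pt} R.~Pagh and M.~Thorup. Improved utility analysis of private
CountSketch. In \emph{NeurIPS}, 2022.

\bibitem{qyl} W.~Qardaji, W.~Yang, and N.~Li. Differentially private grids
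for geospatial data. In \emph{ICDE}, 2013.

\bibitem{tao} Y.~Tao. Indexability of 2D range search with constant
redundancy. Manuscript, 2014. Preliminary version in \emph{PODS}, 2012.

\bibitem{xwg} X.~Xiao, G.~Wang, and J.~Gehrke. Differential privacy via
wavelet transforms. In \emph{ICDE}, 2010.

\bibitem{privtree} J.~Zhang, X.~Xiao, and X.~Xie. PrivTree: A differentially
private algorithm for hierarchical decompositions. In \emph{SIGMOD}, 2016.

\end{thebibliography}
\end{document}
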